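# A SHORT PROOF THAT CACHE PLACEMENT IS TRACTABLE FOR BOUNDED TREEWIDTH AND A FIXED NUMBER OF ITEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** The cache placement problem asks where to store copies of $k$ items in a network with limited cache sizes so that the total transmission cost is minimum. Hau, Kakimura, Kawarabayashi, Kobayashi, Matsuoka, and Yokoi showed that, without link capacities, it can be solved in $|V|^{O(kw)}$ time on a graph with node set $V$ and treewidth at most $w$. We give a short and complete proof of this theorem. Each node is labeled with the $k$ nodes that serve it. We show that it suffices to impose one condition on each node and one on each link, so that the textbook elimination of variables applies with no problem-specific recursion.

**Keywords:** Combinatorial optimization, facility location, treewidth

## 1. Introduction

A backbone network can reduce its traffic by keeping copies of popular items near their users. Since every cache has limited size, the items compete for the good locations. Motivated by the Japanese academic network SINET, Hau et al. [6] modeled this situation as the *cache placement problem*. Backbone networks tend to resemble trees, and the main algorithmic theorem of [6, Theorem 3.3] takes advantage of this: for $k$ items and no link capacities, the problem can be solved in $|V|^{O(kw)}$ time when the treewidth is at most $w$.

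Their proof starts with trees. The tree is made binary, and the lengths are perturbed so that distances are distinct. For each subtree and each item, a table records the nearest copy inside the subtree and the nearest copy outside it. The recursion divides the items into four classes and imposes five compatibility conditions. For larger treewidth, the table records both copies for every node of a bag, together with the placement on the bag, and the recursion is given by analogy with the tree case.

In this paper, we prove the same theorem in two steps.

(i) We rewrite the problem as a labeling problem in which every cost and every constraint involves a single node or a single link.

(ii) We solve the labeling problem by deleting the leaves of a tree-decomposition one at a time.

The obstacle in (i) is that a node may receive an item only from a node that stores it, and these two nodes can be far apart. We replace this constraint with the following rule: *if $v$ is served by $u$, then so is every neighbor of $v$ that is a first step on a shortest path to $u$.* The rule propagates a request link by link until it reaches $u$, where it is charged to the cache. Serving each node from its nearest copy obeys the rule, so nothing is lost.

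After this replacement, step (ii) knows nothing about caches or distances. We need no distinction between inside and outside copies, no compatibility analysis, no normal form for the decomposition, no perturbation, and no separate argument for trees. The only nonelementary result we quote is an algorithm for finding a tree-decomposition, which [6] also needs.

Section 2 states the problem and carries out step (i). Section 3 carries out step (ii) and derives the theorem.

### Related work

The algorithm of [6] builds on Tamir's algorithm for the $p$-median problem on trees [10]. Recording the nearest inside and outside facilities is also the folklore approach to the $p$-median problem for bounded treewidth; see Chakrabarty, Conroy, and Sarkar [3, Section 5.2].

The ingredients of our proof are known. For a single commodity, the connectivity of service regions was exploited by Gimadi [4] and Ageev [1], and uncapacitated facility location is polynomially solvable for fixed treewidth [1, 5]. We claim no novelty for the case of one item. Rules that propagate an assignment along shortest paths were used by Zoltners and Sinha [11] and by Mehrotra, Johnson, and Nemhauser [9] to obtain contiguous districts. Kassem, Jabbari-Marand, and Escobedo [7, Theorem 3.4] showed that such a rule preserves the optimum of an edge-based $p$-median problem, using the same tie-breaking as our Lemma 2.1(b). Step (ii) is the nonserial dynamic programming of Bertelè and Brioschi [2].

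Our contribution is to use the shortest-path rule *in place of* the constraint linking clients to copies. This makes the problem local, even with several items sharing the caches, and so removes the problem-specific dynamic program from the proof.

## 2. Integer Optimization Model

We first recall the model of [6], and then give an equivalent one whose constraints are local.

### 2.1. Cache placement problem

Let $G=(V,E)$ be an undirected graph with link lengths $c(e)\ge 0$, and let $\operatorname{dist}$ denote the shortest-path distance. We may assume that $G$ is connected, since different components form independent instances. Let $I=\{1,\dots,k\}$ be the set of items, and let $d(v,i)\ge 0$ be the demand of node $v$ for item $i$.

Items can be stored on a nonempty set $U\subseteq V$ of *core nodes*, and $u\in U$ can hold $q(u)$ of them. To cover the variant in [6] with original files, we allow a set $A(u)\subseteq I$ of items that must be stored at $u$. In the basic problem, every $A(u)$ is empty.

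With $x(u,v,i)=1$ meaning that $u$ sends item $i$ to $v$, and $y(u,i)=1$ meaning that $u$ stores $i$, the *cache placement problem* is

$$
\begin{aligned}
\text{minimize}\quad & \sum_{i\in I}\sum_{u\in U}\sum_{v\in V} d(v,i)\operatorname{dist}(u,v)\,x(u,v,i)\\
\text{subject to}\quad & \textstyle\sum_{u\in U}x(u,v,i)\ge 1 && (v\in V,\ i\in I),\\
& x(u,v,i)\le y(u,i) && (u\in U,\ v\in V,\ i\in I),\\
& \textstyle\sum_{i\in I}y(u,i)\le q(u) && (u\in U),\\
& y(u,i)=1 && (u\in U,\ i\in A(u)),\\
& x(u,v,i),\ y(u,i)\in\{0,1\}.
\end{aligned}
\tag{2.1}
$$

### 2.2. Cache placement problem with local constraints

Call a map $f:V\to U$ *consistent on a link* if, for both orderings $(v,v')$ of the ends of the link,

$$
\operatorname{dist}(v,f(v))=c(vv')+\operatorname{dist}(v',f(v))\quad\Longrightarrow\quad f(v')=f(v).
\tag{2.2}
$$

This condition depends only on the values of $f$ at the two ends. We call $f$ *consistent* if it is consistent on every link. Fix a linear order on $U$.

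**Lemma 2.1.**

(a) *If $f$ is consistent and $f(v)=u$, then $f(u)=u$.*

(b) *Let $\emptyset\ne S\subseteq U$. For each $v\in V$, let $f(v)$ be the first in the order among the nodes of $S$ nearest to $v$. Then $f$ is consistent.*

*Proof.* (a) Walk from $v$ to $u$ along a shortest path. At each step, (2.2) passes the value $u$ on to the next node.

(b) Suppose that $(v,v')$ satisfies the premise of (2.2), and put $u=f(v)$ and $u'=f(v')$. Then

$$
\operatorname{dist}(v,u)\le \operatorname{dist}(v,u')\le c(vv')+\operatorname{dist}(v',u')\le c(vv')+\operatorname{dist}(v',u)=\operatorname{dist}(v,u).
$$

Equality holds throughout, so $u$ and $u'$ are tied as seen from $v$, and also as seen from $v'$. Both ties are broken by the same order, and hence $u=u'$. $\square$

Now let $f_i(v)$ stand for the core node that sends item $i$ to $v$, and consider the following problem over maps $f_1,\dots,f_k:V\to U$:

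$$
\begin{aligned}
\text{minimize}\quad & \sum_{v\in V}\sum_{i\in I} d(v,i)\operatorname{dist}(v,f_i(v))\\
\text{subject to}\quad & f_1,\dots,f_k\text{ are consistent on } e && (e\in E),\\
& \bigl|A(u)\cup\{i\mid f_i(u)=u\}\bigr|\le q(u) && (u\in U).
\end{aligned}
\tag{2.3}
$$

**Lemma 2.2.** *A feasible solution of either of the problems (2.1) and (2.3) can be converted in polynomial time into a feasible solution of the other with no greater cost.*

*Proof.* Given a feasible solution of (2.3), set $x(u,v,i)=1$ exactly when $f_i(v)=u$, and set $y(u,i)=1$ exactly when $i\in A(u)$ or $f_i(u)=u$. Lemma 2.1(a) gives $x(u,v,i)\le y(u,i)$. The other constraints of (2.1) are immediate, and the cost is unchanged.

Given a feasible solution of (2.1), each set $S_i=\{u\mid y(u,i)=1\}$ is nonempty. Let $f_i$ be the consistent map that Lemma 2.1(b) associates with $S_i$. If $i\in A(u)$ or $f_i(u)=u$, then $y(u,i)=1$, so the cache sizes are respected. Every node now uses a nearest copy of each item, so the cost does not increase. $\square$

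## 3. Using Tree-like Structures

It remains to solve (2.3). We recall the standard elimination procedure, with its proof, and then apply it.

### 3.1. Dynamic programming on a tree-decomposition

A *tree-decomposition* of $G$ consists of a tree $T$ and *bags* $V_t\subseteq V$ for $t\in V(T)$ with two properties:

- Every node, and the pair of ends of every link, is contained in some bag.
- If $s$ is on the path of $T$ from $t$ to $t'$, then $V_t\cap V_{t'}\subseteq V_s$.

Its *width* is $\max_t|V_t|-1$. The *treewidth* of $G$ is the least width of a tree-decomposition.

Let $L$ be a nonempty finite set of labels. A *table on* $X\subseteq V$ lists a value in $\mathbb R\cup\{+\infty\}$ for each labeling $X\to L$.

**Lemma 3.1.** *Given a tree-decomposition of width at most $w$ and a table $\varphi_t$ on each bag $V_t$, a labeling $\lambda:V\to L$ minimizing $\sum_t\varphi_t(\lambda|_{V_t})$ can be found with $O(|V(T)|\,|L|^{w+1})$ operations on table entries.*

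*Proof.* If there is only one bag, scan its table. Otherwise, let $t$ be a leaf of $T$ with neighbor $s$. The nodes of $V_t\setminus V_s$ lie in no other bag, so their labels affect only $\varphi_t$. In one scan of $\varphi_t$, compute

$$
\psi(\mu)=\min\{\varphi_t(\nu)\mid \nu:V_t\to L\text{ extends }\mu\}
\qquad\text{for all }\mu:V_t\cap V_s\to L,
$$

and record a minimizer for each $\mu$. Add $\psi$ to $\varphi_s$ in one scan of the latter, and delete $t$ and the nodes of $V_t\setminus V_s$. For every labeling of the remaining nodes, the new objective value is the minimum of the old one over all its extensions. Solve the smaller problem recursively, and extend its solution by the recorded minimizer. Each deletion takes $O(|L|^{w+1})$ operations. $\square$

### 3.2. Cache placement on a graph with small treewidth

To obtain a decomposition, we use the following result.

**Theorem 3.2** (Korhonen [8]). *Given a graph $G=(V,E)$ and an integer $w$, one can, in $2^{O(w)}|V|$ time, either construct a tree-decomposition of width at most $2w+1$ or determine that the treewidth exceeds $w$.*

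We now obtain the theorem of Hau et al. As usual, we count arithmetic operations at unit cost, and we assume $k,w\ge1$ and $|V|\ge 2$.

**Theorem 3.3.** *If $G$ has treewidth at most $w$, then in $|V|^{O(kw)}$ time one can find an optimal solution of the cache placement problem (2.1) or determine that it is infeasible.*

*Proof.* By Lemma 2.2, it suffices to solve (2.3). Compute all distances, and take a tree-decomposition of width at most $2w+1$ from Theorem 3.2. Let $L=U^k$, and identify $(f_1,\dots,f_k)$ with the labeling $\lambda(v)=(f_1(v),\dots,f_k(v))$. Introduce the following terms.

- The term of a node $v$ is $+\infty$ if $v$ is a core node whose cache constraint in (2.3) fails. Otherwise it is $\sum_i d(v,i)\operatorname{dist}(v,f_i(v))$.
- The term of a link is $0$ if all the $f_i$ are consistent on it, and $+\infty$ otherwise.

The sum of all terms equals the objective value of (2.3) when $\lambda$ is feasible, and is $+\infty$ when it is not. Each term depends only on the label of its node, or on the labels of the ends of its link. Assign each term to one bag containing these nodes, let $\varphi_t$ be the sum of the terms assigned to $V_t$, and apply Lemma 3.1.

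There are $2^{O(w)}|V|$ tables, each with at most $|U|^{k(2w+2)}$ entries. An entry is computed or accessed in time polynomial in $|V|$ and $k$. Hence the total time is $|V|^{O(kw)}$. $\square$

**Remark 3.1.** If a decomposition of width $w$ is supplied, the tables have at most $|U|^{k(w+1)}$ entries. For a rooted tree, take the bag of each node to consist of the node and its parent, if it has one. Then the algorithm uses $O(|V|\,|U|^{2k})$ table operations, which recovers the result for trees in [6, Theorem 3.1].

**Remark 3.2.** The proof does not cover link capacities, because redirecting requests to nearest copies in Lemma 2.2 may overload a link. That variant is NP-hard already for two items on a tree [6, Theorem 3.4].

## 4. Conclusion

In the cache placement problem without link capacities, the constraint that a server holds the requested item can be replaced by a condition on adjacent nodes. The $|V|^{O(kw)}$ bound then follows from standard variable elimination. Ties, links of length zero, and original files are all handled by the same argument.
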